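# A density theorem for frequency-constrained controllability on compact simple Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasibility of discrete-time control problems in which both the magnitudes of the controls and the supports of their discrete Fourier transforms are constrained. The system is left-invariant, analytic and accessible, and evolves on a compact connected simple matrix Lie group. For large horizons $N$, we prove that any symmetric sets of at least $N/(\log N)^{1/200}$ allowed frequencies per actuator suffice to reach every configuration exactly with small controls, with one possible exception. The exception arises when almost all allowed frequencies share a half-wave symmetry that the system realizes by an outer automorphism. It cannot arise for odd $N$ or on $\mathrm{SO}(3)$. If all allowed frequencies share such a symmetry, the reachable set has measure zero. For a regular drift and a small control bound, the density hypothesis is sharp up to the power of the logarithm. We apply the result to a spacecraft driven by momentum wheels.

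## I. Introduction

A control engineer rarely gets to choose which frequencies are available. Structural modes, sensitive payloads and actuator dynamics each remove a part of the spectrum, and what remains may be small, irregular, and different for each actuator. Before a manoeuvre is optimized over the remaining frequencies, one must know whether it can be performed at all.

Paruchuri and Chatterjee [2] modelled such restrictions as constraints on the support of the discrete Fourier transform (DFT) of the control, and derived a Pontryagin maximum principle for them. Kotpalliwar, Paruchuri, Phogat, Chatterjee and Banavar [1] established the corresponding principle on matrix Lie groups. Versions for manifolds and for nonsmooth systems followed [3], [4]. These results presuppose a feasible problem. Remark 3.7 of [2] warns that magnitude and frequency constraints may be incompatible, and Proposition 4.2 there gives a rank test for linear systems without magnitude bounds.

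The classical controllability theory on Lie groups [5] concatenates controls, which destroys spectral constraints. Oscillatory methods [6], [7], including the recent Floquet universality theorem of Onorati, Apel, Wolf and Cubitt [8], use finite sums of sinusoids, but the designer chooses their frequencies. Hao and Bukov [9] obtain exact controllability under finitely many robustness conditions at selected frequencies. For band-limited controls there are information-theoretic bounds [10] and numerical studies [11]. To our knowledge, no earlier result guarantees exact controllability of a nonlinear system, with bounded controls, when the allowed frequencies are an adversarially chosen set.

In this article we show that, for analytic accessible left-invariant systems on compact simple groups, it is enough to count the allowed frequencies and to check one symmetry. The allowed sets may have vanishing density. They need not contain an interval, the zero frequency, or a natural frequency of the drift, and the sets of different actuators may be disjoint. Half-wave symmetries are a familiar source of selection rules in driven quantum systems [12]. We find that they obstruct controllability when they act by outer automorphisms, and that at the stated density nothing else does.

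We formulate the problem in §II and state the main result in §III. The proof occupies §IV, and §V contains two examples.

## II. Problem setup

Let $N$ be the horizon. We write $\mathbb Z_N=\mathbb Z/N\mathbb Z$, $e(x)=\exp(2\pi\mathrm ix)$ and $\chi(\xi)=e(\xi/N)$. The standard basis of $\mathbb R^m$ is $(\mathbf e_i)$. Let $G\subset\mathrm U(n)$ be a compact connected Lie group whose Lie algebra $\mathfrak g$ is simple. Consider
$$q_{t+1}=q_t\,s(u_t),\qquad q_t\in G,\quad u_t\in\mathbb U:=[-\bar u,\bar u]^m,\tag{1}$$
where $\bar u>0$, and put $E_T(u)=s(u_0)\cdots s(u_{T-1})$. We assume that

- **(a)** the $G$-valued map $s$ is real analytic near $\mathbb U$ and depends on each of its $m$ arguments;
- **(b)** for some $T$, the set $E_T(\mathbb U^T)$ has nonempty interior.

Condition (b) is accessibility, which is necessary for controllability even without frequency constraints. By Sard's theorem and analyticity, $E_T$ then maps every neighbourhood of $0$ onto a set with nonempty interior.

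*Frequency constraints.* The DFT of the $i$-th control component is $\widehat{u^{(i)}}(\xi)=N^{-1/2}\sum_{t=0}^{N-1}u^{(i)}_t\chi(-\xi t)$. We are given nonempty sets $\mathcal W_i\subset\mathbb Z_N$ of allowed frequencies. Since controls are real, we always take $\mathcal W_i=-\mathcal W_i$. For continuous costs $c_t$, the optimal control problem is
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_{t=0}^{N-1}c_t(q_t,u_t)\\ \text{subject to}\quad&(1),\quad q_0,\,q_N\text{ given},\quad\operatorname{supp}\widehat{u^{(i)}}\subset\mathcal W_i\ \text{ for all }i.\end{aligned}\tag{2}$$
Let $\mathcal R$ be the set of all $E_N(u)$ with $u\in\mathbb U^N$ obeying the frequency constraints. Problem (2) is feasible for all boundary data if and only if $\mathcal R=G$. In that case a minimizer exists by compactness.

*Symmetries.* A **symmetry** of (1) is a pair $(\varsigma,\sigma)\in\{\pm1\}^m\times\operatorname{Aut}(\mathfrak g)$ such that
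$$\mathrm{Ad}_{s(\varsigma u)}=\sigma\,\mathrm{Ad}_{s(u)}\,\sigma^{-1}\quad\text{for all }u\in\mathbb U,$$
where $\varsigma u$ is the componentwise product. It is **outer** if $\sigma\notin\mathrm{Ad}(G)$. By (b), only the identity automorphism commutes with every $\mathrm{Ad}_{s(u)}$. Hence $\sigma^2=\mathrm{id}$, and $\sigma\neq\mathrm{id}$ forces some $\varsigma_i=-1$.

For a divisor $M$ of $N$, a frequency $\xi\in\mathcal W_i$ is **$(\varsigma,M)$-locked** if $\chi(M\xi)=\varsigma_i$. A control built from locked frequencies satisfies $u_{t+M}=\varsigma u_t$.

Finally, $a\in G$ is **regular** if $\ker(\mathrm{Ad}_a-\mathrm{id})$ is the Lie algebra of a maximal torus containing $a$.

## III. Main result

**Theorem 1.** *Assume* (a) *and* (b).

(i) *There is $N_0=N_0(G,s,\bar u)$ with the following property. Let $N\ge N_0$, put $\delta=(\log N)^{-1/200}$, and suppose that $|\mathcal W_i|\ge\delta N$ for every $i$. Then at least one of the following holds:*

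- *$\mathcal R=G$. Moreover, every element of $G$ is reached by an allowed control with $u_0=0$ and $|u_t^{(i)}|\le\exp(-\sqrt{\log N})$.*
- *There are an outer symmetry $(\varsigma,\sigma)$ and a divisor $M$ of $N$ such that each $\mathcal W_i$ has fewer than $\delta N$ elements that are not $(\varsigma,M)$-locked.*

(ii) *If $(\varsigma,\sigma)$ is an outer symmetry, $M$ divides $N$, and all elements of all $\mathcal W_i$ are $(\varsigma,M)$-locked, then $\mathcal R$ has Haar measure zero.*

(iii) *If $s(0)$ is regular, there is $c>0$ such that, for all sufficiently small $\bar u$ and large $N$, the sets $\mathcal W_i=\{\xi:|\xi|\le cN/\log N\}$ give $\mathcal R\ne G$.*

**Corollary 2.** *Assume* (a) *and* (b). *Consider the assertion that $\mathcal R=G$ whenever all $|\mathcal W_i|\ge N/(\log N)^{1/200}$. It holds for all large odd $N$. It holds for all large $N$ if and only if* (1) *has no outer symmetry.*

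Indeed, the second alternative in (i) requires $\chi(M\xi)=-1$ for some $\xi$, so $N$ must be even. Conversely, given an outer symmetry and an even $N$, apply (ii) with $M=N/2$. Each actuator then has $N/2$ locked frequencies.

**Remark 1.** The groups $\mathrm{SU}(2)$, $\mathrm{SO}(2l+1)$ and $\mathrm{Sp}(l)$ have no outer automorphisms, so on them the count alone suffices. In the setting of (iii), for odd $N$, the least number of frequencies that guarantees controllability lies between $cN/\log N$ and $N/(\log N)^{1/200}$.

**Remark 2.** The theorem is asymptotic, and our proof gives a very large $N_0$. We have not optimized the exponent $1/200$ and do not determine its best value.

## IV. Proof of the main result

We first outline the steps and then carry them out.

- **(S-i)** We show that the Volterra series of the linearized system has coefficients in all required directions at arbitrarily high orders.
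- **(S-ii)** We bound the associated transfer functions from below on prescribed sets of frequencies.
- **(S-iii)** We select allowed frequencies whose sums produce every required resonance and avoid unwanted ones.
- **(S-iv)** We apply these frequencies as a reference control and reduce its dynamics to a constant one.
- **(S-v)** We steer with a much weaker second signal, and obtain exactness by a degree argument.
- **(S-vi)** We prove the negative assertions (ii) and (iii).

Linearizing about a nontrivial reference is the idea of Coron's return method [13]. Groups of frequencies with a single resonance appear in [6], [8]. The difficulty here is to find such groups inside the given sets, with gains that are not too small.

*Conventions.* In (S-i)–(S-v), $N$ is large and $C$ denotes constants depending only on $(G,s,\bar u)$. Note that $\log N=\delta^{-200}$. We write $X\lesssim Y$ for $X\le\exp(C\delta^{-100})Y$, and set
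$$\bar k=\lfloor\delta^{-7}\rfloor,\qquad\ell=\exp(-\delta^{-84}),\qquad\kappa=\exp(-\delta^{-85}).$$
We use the Hilbert–Schmidt norm, for which all automorphisms of $\mathfrak g$ are isometries. Hermitian products are linear in the second argument. In products over time, the index increases from left to right.

### (S-i): The Volterra series

Put $a=s(0)$ and $A=\mathrm{Ad}_a$, and expand
$$S(u):=\mathrm{Ad}_{s(u)}=\sum_\alpha S_\alpha u^\alpha,\qquad b(u):=\partial_1s(u)\,s(u)^{-1}=\sum_\alpha b_\alpha u^\alpha .$$
By (a), $b\neq0$. The expressions
$$F=A^{-T}S(u_{-T})\cdots S(u_{-1})\,b(u_0)$$
for different $T$ agree when the extra variables vanish, so they define one formal power series. Its **coefficients** are the vectors
$$\mathsf f=A^{-T}S_{\alpha_T}\cdots S_{\alpha_1}b_{\alpha_0}\in\mathfrak g.\tag{3}$$
We say that (3) has depth $T$ and degree $d=\sum_t\alpha_t\in\mathbb N^m$. Given $\varsigma\in\{\pm1\}^m$, its parity is $\varsigma_1\varsigma^d$, where $\varsigma^d=\prod_i\varsigma_i^{d_i}$. Let $V_\pm$ be the span of the coefficients of parity $\pm1$.

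**Lemma 3.**

1. *There are $T_*$ and $d_*\in\{2,4,6,\dots\}^m$ such that, for every $j\geq 1$, each coefficient of depth $T$ and degree $d$ is a linear combination of coefficients of depth $T+jT_*$ and degree $d+jd_*$. The moduli of the weights sum to at most $C^j$.*
2. *For each $\varsigma$ there is $\sigma\in\operatorname{Aut}(\mathfrak g)$ such that $V_\pm\supset\ker(\sigma\mp\mathrm{id})$, and either $\sigma=\mathrm{id}$ or $(\varsigma,\sigma)$ is a symmetry.*

*Proof.* Let $\mathcal A_d$ be the span of the words $A^{-T}S_{\alpha_T}\cdots S_{\alpha_1}$ with $\sum\alpha_t=d$. Prepending a zero index leaves a word unchanged, and appending one conjugates it by $A^{-1}$. Hence $A^{-1}\mathcal A_dA=\mathcal A_d$, and concatenation gives $\mathcal A_d\mathcal A_{d'}\subset\mathcal A_{d+d'}$.

By (b), $\sum_d\mathcal A_d$ contains a nonempty open subset of $\mathrm{Ad}(G)$, and hence all of $\mathrm{Ad}(G)$ by analyticity. Since $\mathfrak g^{\mathbb C}$ is simple, Burnside's theorem gives $\sum_d\mathcal A_d=\operatorname{End}(\mathfrak g)$.

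1. Each $\sum_{d_i>0}\mathcal A_d$ is an ideal. It is nonzero by (a), so it equals $\operatorname{End}(\mathfrak g)$. Multiplying these $m$ ideals shows that $\operatorname{End}(\mathfrak g)$ is spanned by words whose degrees have all entries positive.

A full matrix algebra admits a multilinear noncommutative polynomial whose values are all scalar and not all zero [14]. Such a polynomial is nonzero on some tuple of these words. Thus $\mathrm{id}\in\mathcal A_d$ for some $d$ with positive entries, and so $\mathrm{id}\in\mathcal A_{d_*}$ for $d_*=2d$.

After padding the words to a common length $T_*$, this expresses $A^{T_*}$ as a finite combination of products $S_{\alpha_{T_*}}\cdots S_{\alpha_1}$ of degree $d_*$. Insert $A^{-jT_*}(A^{T_*})^j$ after $A^{-T}$ in (3) and expand.

2. Let $\mathcal A_\pm=\sum_{\varsigma^d=\pm1}\mathcal A_d$. The intersection $\mathcal A_+\cap\mathcal A_-$ is an ideal. If it is all of $\operatorname{End}(\mathfrak g)$, then $V_+=\mathfrak g$, and we take $\sigma=\mathrm{id}$.

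Otherwise it is zero, and the map $\varphi$ equal to $\pm\mathrm{id}$ on $\mathcal A_\pm$ is an algebra automorphism. For small $u$ it sends $A^{-T}\mathrm{Ad}_{E_T(u)}$ to $A^{-T}\mathrm{Ad}_{E_T(\varsigma u)}$. A nonempty open subset generates $\mathrm{Ad}(G)$, so $\varphi$ preserves $\mathrm{Ad}(G)$ and $\operatorname{ad}\mathfrak g$.

Define $\sigma\in\operatorname{Aut}(\mathfrak g)$ by $\varphi(\operatorname{ad}X)=\operatorname{ad}(\sigma X)$. Then $\varphi$ is conjugation by $\sigma$, because $\operatorname{ad}\mathfrak g$ generates $\operatorname{End}(\mathfrak g)$. Since $\varphi$ commutes with conjugation by $A$, we have $\sigma A=A\sigma$. The case $T=1$ now shows that $(\varsigma,\sigma)$ is a symmetry.

Differentiation gives $\sigma b(u)=\varsigma_1b(\varsigma u)$, and hence $\sigma F(u)=\varsigma_1F(\varsigma u)$. So $V_\pm\subset\ker(\sigma\mp\mathrm{id})$. Equality holds because $V_++V_-=\mathfrak g$. ∎

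### (S-ii): Transfer functions on prescribed sets

Fix channels $i_1,\dots,i_k\in\{1,\dots,m\}$ and put $u(y)=\sum_jy_j\mathbf e_{i_j}$. For $z$ in the open unit polydisc, substitute $u_{-t}=\sum_jy_jz_j^t\mathbf e_{i_j}$ in $F$. Let $R(z)$ be the coefficient of $y_1\cdots y_k$. This is a Volterra transfer function in the sense of [15]:
$$R(z)=\sum_{t_1,\dots,t_k\ge0}\frac{\partial^kF(0)}{\partial u^{(i_1)}_{-t_1}\cdots\partial u^{(i_k)}_{-t_k}}\,z_1^{t_1}\cdots z_k^{t_k}.\tag{4}$$
The derivatives are bounded for fixed $k$, because $A$ is an isometry. Up to positive integer factors, they are the coefficients (3) of degree $\sum_j\mathbf e_{i_j}$.

After the substitution, $F=\mathcal C(y)b(u(y))$, where
$$A\,\mathcal C(y)=\mathcal C(zy)\,S(u(zy)),\qquad\mathcal C(0)=\mathrm{id}.\tag{5}$$
For $I\subset\{1,\dots,k\}$ put $z_I=\prod_{j\in I}z_j$. Let $\mathcal C_I$, $S_I$, $b_I$ be the coefficients of $\prod_{j\in I}y_j$ in $\mathcal C(y)$, $S(u(y))$, $b(u(y))$. Then
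$$A\mathcal C_I-z_I\mathcal C_IA=z_I\sum_{J\subsetneq I}\mathcal C_JS_{I\setminus J},\qquad R=\sum_I\mathcal C_I\,b_{I^c}.\tag{6}$$

Let $\Sigma=\{\lambda/\lambda':\lambda,\lambda'\in\operatorname{spec}A\}$. This finite subset of the unit circle is invariant under complex conjugation, and it contains $\operatorname{spec}A$ because $1\in\operatorname{spec}A$. Put
$$\operatorname{gap}(z)=\min\Bigl(1,\ \min_{I\ne\emptyset}\operatorname{dist}(z_I,\Sigma)\Bigr).$$
By (6), $R$ is rational, with a denominator that is a product of factors $1-\lambda z_I$, $\lambda\in\Sigma$. Solving (6) writes $R$ as a sum of at most $(k+1)^k$ terms, each bounded by $k!\,C^k\operatorname{gap}(z)^{-k}$. Hence
$$|R(z)|\le\bigl(Ck^2/\operatorname{gap}(z)\bigr)^k\qquad\text{if all }|z_j|\le1+1/k.\tag{7}$$

A product of $k$ allowed sets occupies an exponentially small part of the torus. We shall nevertheless propagate a lower bound for $R$ to it, by coupling $k$ Brownian motions. The construction is in the spirit of the product property of extremal functions [17]. For conformal martingales see [16, Ch. V].

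Call $Z=(Z_1,\dots,Z_k)$ **admissible** if it is a continuous martingale in the closed unit polydisc such that:

- all complex-bilinear brackets $[Z_i,Z_j]$ vanish;
- $Z(0)$ is uniform on the torus $\{|z_j|=1/100\text{ for all }j\}$;
- $|Z_j(\infty)|=1$ for all $j$.

Complex conjugates of admissible processes are admissible, and so are juxtapositions of independent ones.

For a polynomial $g$, Itô's formula shows that $g(Z)$ is a martingale and that $\log(|g(Z)|^2+\epsilon)$ is a submartingale. Applying the first fact to the powers of $z_I$, and letting $\epsilon\to0$ in the second, we get
$$Z_I(\infty)\text{ is uniform on the circle for }I\neq\emptyset,\qquad\mathbb E\log|g(Z(\infty))|\ge\mathbb E\log|g(Z(0))|.\tag{8}$$

**Lemma 4.** *Let $\Delta_1,\dots,\Delta_k$ be proper subsets of the unit circle, each a finite union of disjoint closed arcs, with normalized measures at least $\beta>0$. There are a planar Brownian motion $W$, an admissible $Z$, and an event $\mathcal E$ determined by $W$, such that $\mathbb P(\mathcal E)=0.98\beta$ and $Z(\infty)\in\prod_j\Delta_j$ on $\mathcal E$. Given $W$, the $Z_j$ are independent, and the conditional law of $Z_j$ depends only on $\Delta_j$.*

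*Proof.* Let
$$H_j(z)=\int_{\Delta_j}\frac{\zeta+z}{\zeta-z}\,\frac{|d\zeta|}{2\pi}.$$
Its real part tends to $1$ at interior points of $\Delta_j$ and to $0$ on the complement of $\Delta_j$. At the endpoints of the arcs, $|\operatorname{Im}H_j|\to\infty$. So $H_j$ is a proper map, hence a finite branched covering, of the disc onto the strip $0<\operatorname{Re}<1$.

Choose $Z(0)$ with the required law, independently of a Brownian motion $W$ started at $0$. Almost surely the path $H_j(Z_j(0))+W$ avoids the critical values of $H_j$. Let $Z_j$ be its lift from $Z_j(0)$, up to the time at which the path leaves the strip.

Then $dZ_j=dW/H_j'(Z_j)$, so $Z_j$ is a bounded local martingale and converges at that time. By properness the limit lies on the circle, and we keep $Z_j$ constant afterwards. All brackets vanish because $[W,W]=0$.

Harnack's inequality gives $\operatorname{Re}H_j(Z_j(0))\ge\frac{99}{101}\beta>0.98\beta$. Let $\mathcal E$ be the event that $\operatorname{Re}W$ reaches $1-0.98\beta$ before $-0.98\beta$. It has probability $0.98\beta$. On it every path leaves the strip through $\operatorname{Re}=1$, so $Z_j(\infty)\in\Delta_j$. ∎

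**Lemma 5.** *Let $Z$ be admissible, let $2\le k\le\bar k$, and let $f=\langle\eta,R\rangle$ with $|\eta|=1$. Suppose that $f$ has a Taylor coefficient of degree at most $Ck^2$ and modulus at least $C^{-k}$. Then, outside an event of probability at most $2\delta^{61}$,*
$$\operatorname{gap}(z)>0\ \text{ and }\ |f(z)|\ge\ell\qquad\text{whenever }\max_j|z_j-Z_j(\infty)|\le\ell^{1/3}.$$

*Proof.* By Cauchy's inequality, $|f(z^*)|\ge\exp(-Ck^3)$ at some point $z^*$ with all $|z_j^*|=1/(100k)$. At $z^*$, the Poisson kernel of the polydisc of radius $1/100$ is at least $\bigl(\frac{k-1}{k+1}\bigr)^k\ge\frac19$. By (7), the plurisubharmonic function $\log|f|-k\log(Ck^2)$ is nonpositive on that polydisc. The Poisson inequality therefore gives $\mathbb E\log|f(Z(0))|\ge-Ck^3$.

Each $\log|1-\lambda z_I|$ has mean zero at $Z(0)$, and also at $Z(\infty)$ by (8). Applying (8) to the numerator of $f$ yields
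$$\mathbb E\log|f(Z(\infty))|\ge-Ck^3.$$
By (8) we also have $\mathbb P(\operatorname{gap}(Z(\infty))<x)\le C2^kx$, so (7) gives $\mathbb E\log^+|f(Z(\infty))|\le Ck^2$. Hence
$$\mathbb E\log^-|f(Z(\infty))|\le Ck^3\le\delta^{-22}.$$

By Markov's inequality and the gap estimate, outside an event of probability at most $2\delta^{61}$,
$$|f(Z(\infty))|\ge\exp(-\delta^{-83}),\qquad\operatorname{gap}(Z(\infty))\ge x_0:=\exp(-\delta^{-8}).$$
On the polydisc of radius $x_0/(6k)$ about $Z(\infty)$ the gap is then at least $x_0/2$, so $|f|\le\exp(\delta^{-16})$ there by (7). Thus $f$ has Lipschitz constant at most $\exp(\delta^{-17})$ on the polydisc of half that radius. The claim follows. ∎

### (S-iii): Selection of the frequencies

*The arithmetic of the allowed sets.* We start with a density-increment choice. Take a divisor $Q$ of $N$ and a class $c_0$ that maximize $Q^{1/2}|B|$, where $B=\mathcal W_1\cap(c_0+Q\mathbb Z_N)$. Then $\delta N\le Q^{1/2}|B|\le NQ^{-1/2}$, so
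$$Q\le\delta^{-2},\qquad|B|\ge\delta N/Q.$$
Maximality also gives
$$|B\cap(c+Qr\mathbb Z_N)|\le r^{-1/2}|B|\quad\text{for all }c,\text{ whenever }Qr\mid N.\tag{9}$$

Call a class $c\in\mathbb Z_Q$, and the set $\mathcal W_i\cap(c+Q\mathbb Z_N)$, **popular** for channel $i$ if this set has at least $\delta N/Q$ elements. Every channel has a popular class, negatives of popular classes are popular, and $c_0$ is popular for channel 1. Fewer than $\delta N$ elements of $\mathcal W_i$ lie in unpopular classes.

Let $\Gamma\subset\mathbb Z_Q\times\mathbb Z_2^m$ be generated by the pairs $(c,\mathbf e_i)$ with $c$ popular for $i$. Write
$$\Gamma\cap(\mathbb Z_Q\times\{0\})=P\mathbb Z_Q\times\{0\}\quad\text{with }P\mid Q,\qquad M:=N/P.$$
If $c$ and $c'$ are popular for $i$, then $P$ divides both $2c$ and $c+c'$. So $\varsigma_i:=e(c/P)$ equals $\pm1$ and does not depend on $c$. Since $\Gamma$ projects onto $\mathbb Z_2^m$,
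$$\Gamma=\{(c,d):e(c/P)=\varsigma^d\}.\tag{10}$$

Every frequency in a popular set is $(\varsigma,M)$-locked. Let $\sigma$ be given by Lemma 3 for this $\varsigma$. If $\sigma\notin\mathrm{Ad}(G)$, the second alternative of Theorem 1(i) holds. **Through (S-v) we therefore assume that $\sigma=\mathrm{Ad}_w$ with $w\in G$.** Note that $P$ is even if $\sigma\neq\mathrm{id}$.

*Chords.* A **tone** is a pair $(i,\xi)$ with $\xi\in\mathcal W_i$. A **chord** is a list of tones $(i_j,\xi_j)_{j\le k}$. Its **gain** is $R(\chi(-\xi_1),\dots,\chi(-\xi_k))$.

**Lemma 6.** *There is a random chord with at most $\bar k$ tones and the following properties.*

1. *Given auxiliary random data that determine its length and channels, its frequencies are independent, and none takes any value with probability above $1/(\ell N)$.*
2. *Let $\omega\in\mathbb Z_N$ satisfy $\chi(M\omega)=\pm1$, and let $\eta\in V_\pm^{\mathbb C}$ be a unit vector. With probability at least $\delta^{63}$, we have $\omega-\sum_j\xi_j\in\mathcal W_1$, the gain $R$ is defined and lies in $V_\pm^{\mathbb C}$, and $|\langle\eta,R\rangle|\ge\ell$.*

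*Proof.* **Drawing a group of tones.** Given popular sets $B_1,\dots,B_k$, apply Lemma 4 to
$$\Delta_j=\bigcup_{\xi\in B_j}\{e(-x/N):|x-\xi|\le\tfrac14\},\qquad\beta=\min_j\frac{|B_j|}{2N}\ge\frac{\delta^3}2.$$
On $\mathcal E$, let $\xi_j'\in B_j$ label the arc containing $Z_j(\infty)$. By (8), $\mathbb P(\mathcal E,\ \xi_j'=\xi)\le1/(2N)$ for every $\xi$.

List $B_j\subset\{0,\dots,N-1\}$ in increasing order, and cut it into runs of between $\ell N$ and $3\ell N$ elements. Independently for each $j$, choose $\xi_j$ uniformly in the run containing $\xi_j'$. The diameters of the runs sum to at most $N$, so $\mathbb E[|\xi_j-\xi_j'|;\mathcal E]\le2\ell N$. For $k\le\bar k$, Markov's inequality gives
$$\mathbb P\bigl(\mathcal E,\ \max_j|\chi(-\xi_j)-Z_j(\infty)|>\ell^{1/3}\bigr)\le\delta^{61}.\tag{11}$$

**Equidistribution of sums.** Consider a group with all $B_j=B$, and condition on $\mathcal E$. Each $\xi_j$ takes any value with probability at most $1/(0.98|B|)$. Given $W$, the $\xi_j$ are independent, with a common law that does not depend on $k$. Put
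$$\psi_k(\tau)=\mathbb E\,\chi\bigl(\tau(\xi_1+\dots+\xi_k)\bigr).$$
Its modulus depends only on $\tau\in\mathbb Z_{N/Q}$. We average over $k$, in the manner of dilation theorems of Glasner type [18]. Let
$$L=\lceil2500\,\delta^{-6}\rceil,\qquad\Lambda(\tau)=\frac1L\sum_{k=1}^L|\psi_k(\tau)|^2.$$

Let $(W^*,\xi^*)$ be an independent copy, and let $\|\cdot\|$ denote the distance to the nearest integer. Set
$$\phi=\mathbb E\bigl[\chi(\tau(\xi_1-\xi_1^*))\mid W,W^*\bigr],\qquad p=\mathbb P\bigl(\|\tau(\xi_1-\xi_1^*)/N\|<\delta^2\mid W,W^*\bigr).$$
Then $|\psi_k(\tau)|^2=\mathbb E\phi^k$. Since $1-\cos2\pi x\ge8\|x\|^2$, we have $|1-\phi|\ge8\delta^4(1-p)$. Sum the geometric series where $p\le0.99$, and use Markov's inequality elsewhere. This gives
$$\Lambda(\tau)\le\frac{\mathbb Ep}{0.99}+\frac{\delta^2}{100}.$$

Let $\tau$ have order $r$ in $\mathbb Z_{N/Q}$. On $c_0+Q\mathbb Z_N$, the function $\tau\xi/N \bmod 1$ takes $r$ equally spaced values, each on one class modulo $Qr$. There are two cases.

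- If $r\le1/(2\delta^2)$, an open arc of length $2\delta^2$ contains at most one value. By (9), $\mathbb Ep\le r^{-1/2}/0.98$, and so $\Lambda(\tau)\le1.05\,r^{-1/2}$.
- Otherwise such an arc contains at most $4\delta^2r$ values. Then $\mathbb Ep\le4\delta^2N/(0.98\,Q|B|)$, and so $\Lambda(\tau)\le5\delta$.

There are at most $r$ elements of order $r$, and Parseval's identity gives $\sum_\tau|\psi_1(\tau)|^2\le2/\delta$. Therefore
$$\sum_{\tau\ne0}|\psi_1(\tau)|^2\Lambda(\tau)^8\le1.05^8\sum_{r\ge2}r^{-3}+\frac2\delta(5\delta)^8<\frac12.$$
By averaging, there are $k_0=1$ and $k_1,\dots,k_8\le L$ such that
$$\sum_{\tau\ne0}\prod_{l=0}^8|\psi_{k_l}(\tau)|^2<\frac12.$$

For each $l$, take a group of $k_l$ tones from $B$, together with the mirror image of an independent copy. Mirroring conjugates $Z$ and negates the frequencies. Take these 18 groups independent. Conditionally on their events $\mathcal E$, their total frequency lies in $Q\mathbb Z_N$ and has Fourier transform $\prod_l|\psi_{k_l}|^2$. By Fourier inversion, it takes each value in $Q\mathbb Z_N$ with probability at least $Q/(2N)$.

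**Assembling the chord.** For each of the finitely many $\varsigma$, fix bases of $V_\pm$ consisting of coefficients (3). Given $\omega$ and $\eta$, some basis vector $\mathsf f$ of parity $\pm1$ has $|\langle\eta,\mathsf f\rangle|\ge1/C$. Let $d$ be its degree.

By (10), $(\omega-c_0,d)\in\Gamma$. Write this element as a sum of at most $|\Gamma|\le2^mQ$ generators. Form a nineteenth independent group, with one tone for each of these generators, drawn from the corresponding popular set.

Put $j=2^mQ+18L$. In every channel $i$, the number $(d+jd_*)_i$ exceeds the number of tones used so far by an even integer. Make up the difference within the nineteenth group, using pairs of tones from opposite popular classes.

The resulting chord has degree $d+jd_*$, and length $k$ with $j\le k\le Cj\le\bar k$. Its total frequency is congruent to $\omega-c_0$ modulo $Q$. By (4), its transfer function takes values in $V_\pm^{\mathbb C}$. By Lemma 3(1) and (4), $\langle\eta,R\rangle$ satisfies the hypothesis of Lemma 5.

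The intersection $\mathcal E_*$ of the 19 events has probability at least $(0.49\delta^3)^{19}\ge\delta^{58}$. Given $\mathcal E_*$, we have $\omega-\sum_j\xi_j\in B$ with probability at least $|B|Q/(2N)\ge\delta/2$. Apply Lemma 5 to the juxtaposition of the 19 unconditioned processes, and apply (11) to each group. It follows that $\mathcal E_*$ and all the conclusions of part 2 hold together with probability at least
$$\tfrac12\delta^{59}-21\delta^{61}\ge\delta^{60}.$$

The construction depends on $(\omega,\eta)$ only through $(\omega\bmod Q,\ \mathsf f)$, and there are at most $Q\dim\mathfrak g\le\delta^{-3}$ such pairs. Choose a pair uniformly at random, and draw its chord conditionally on $\mathcal E_*$. This proves part 2. Part 1 follows from the independent choices within the runs. ∎

The reference control may shift the natural frequencies of the system by far more than one DFT bin. We therefore prepare resonances at all relevant $\omega$ simultaneously.

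**Lemma 7.** *There are tones $(i_j,\xi_j)_{j=1}^K$ with $K\le\delta^{-271}$, partitioned into chords $J\subset\{1,\dots,K\}$ with $|J|\le\bar k$, and a further frequency $\xi_0\in\mathcal W_1$, such that:*

1. *$\operatorname{dist}(\chi(\nu\cdot\xi),\Sigma)\ge\kappa$ for all $\nu\in\mathbb Z^{K+1}$ with $0<|\nu|_1\le33\bar k$.*
2. *Whenever $\chi(M\omega)=\pm1$, there is a family $\mathcal J_\omega$ of these chords with $\omega-\sum_{j\in J}\xi_j\in\mathcal W_1$ for all $J\in\mathcal J_\omega$, whose gains $R_J$ form a basis of $V_\pm^{\mathbb C}$. The coordinates of a vector $Y$ in this basis are $\lesssim|Y|$.*

*Proof.* Draw $\dim\mathfrak g$ batches of $\lceil2\delta^{-63}\log N\rceil$ chords from Lemma 6, and draw $\xi_0$ uniformly from $\mathcal W_1$, all independently.

To prove part 1, condition on the auxiliary data. Fix $\nu$ and an index $j$ with $\nu_j\ne0$. Given the other frequencies, at most $C(\kappa N+\bar k)$ values of $\xi_j$ violate the inequality. There are at most $(2K+3)^{33\bar k}\le\exp(\delta^{-8})$ vectors $\nu$. So part 1 fails with probability at most
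$$C\exp(\delta^{-8})\,(\kappa+\bar k/N)/\ell=o(1).$$

For part 2, fix $\omega$ and use the first $\dim V_\pm$ batches in turn. At each stage take a unit vector $\eta\in V_\pm^{\mathbb C}$ orthogonal to the gains already selected. Except with probability at most $N^{-2}$, the next batch contains a chord as in Lemma 6(2), which we select. A union bound over $\omega$ and the batches gives failure probability $o(1)$.

Each selected gain is at distance at least $\ell$ from the span of its predecessors. By part 1 and (7), $|R_J|\le(C\bar k^2/\kappa)^{\bar k}\lesssim1$. Cramer's rule now bounds the coordinates. ∎

### (S-iv): Reduction of the reference dynamics

For $\theta\in(\mathbb R/\mathbb Z)^K$ put
$$u^\circ(\theta)=\varepsilon\sum_{j=1}^K\bigl(e(\theta_j)+e(-\theta_j)\bigr)\mathbf e_{i_j}.$$
For a function $X$ of $\theta$, write $X^+(\theta)=X(\theta+(\xi_1,\dots,\xi_K)/N)$. We use a finite-order form of the standard conjugation scheme for quasi-periodic cocycles; compare [19].

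**Lemma 8.** *Let $\varepsilon=N^{-1/(8\bar k)}$. There are a $\mathfrak g$-valued trigonometric polynomial $X$ and an element $\tilde a\in G$ such that $|\tilde a-a|=o(\kappa)$, the map $\tilde A:=\mathrm{Ad}_{\tilde a}$ commutes with $\sigma$, and*
$$e^{X}s(u^\circ)e^{-X^+}=\tilde a+O(N^{-2}).\tag{12}$$
*For every chord $J$ of Lemma 7, the Fourier coefficients $\Phi_\nu$ of $\Phi:=\mathrm{Ad}_{e^X}b(u^\circ)$ satisfy*
$$\sum_\nu|\Phi_\nu|\le C,\qquad\sum_{|\nu|_1>32\bar k}|\Phi_\nu|\le CN^{-2},\qquad\bigl|\varepsilon^{-|J|}\Phi_{1_J}-R_J\bigr|\lesssim\varepsilon.\tag{13}$$

*Proof.* Let $\|\cdot\|$ now be the sum of the norms of the Fourier coefficients, which is a Banach algebra norm. Treat $\varepsilon$ at first as a complex parameter with $|\varepsilon|\le\kappa^4$. Write $s(u)=e^{\gamma(u)}a$ near $0$, with $\gamma(0)=0$. Then $\|\gamma(u^\circ)\|\le CK\kappa^4$.

By the Baker–Campbell–Hausdorff formula,
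$$e^Xs(u^\circ)e^{-X^+}=e^\Psi a,\qquad\Psi=\mathcal LX+\gamma(u^\circ)+\mathcal N,\qquad\mathcal LX:=X-AX^+.$$
On the ball $\|X\|\le\kappa^2$, the remainder $\mathcal N$ has norm at most $C\kappa^4$ and Lipschitz constant at most $C\kappa^2$.

Let $\Pi$ be the projection onto the modes $0<|\nu|_1\le32\bar k$. By Lemma 7(1), $\mathcal L$ has an inverse of norm at most $1/\kappa$ on the range of $\Pi$. So
$$X\mapsto-\mathcal L^{-1}\Pi\bigl(\gamma(u^\circ)+\mathcal N\bigr)$$
is a contraction of that ball. Its fixed point is holomorphic in $\varepsilon$, is $\mathfrak g$-valued for real $\varepsilon$, vanishes at $\varepsilon=0$, and satisfies $\Pi\Psi=0$. Also $\|\Psi\|,\|\Phi\|\le C$. Let $D$ be the mean of $\Psi$, and put $\tilde a=e^Da$.

By induction on $j$, the coefficient of $\varepsilon^j$ in $X$, $\Psi$ or $\Phi$ contains only modes with $|\nu|_1\le j$. By Schwarz's lemma, the parts of $\Psi$ and $\Phi$ with $|\nu|_1>32\bar k$ have norm at most $C(|\varepsilon|/\kappa^4)^{32\bar k}$, and $|D|\le C|\varepsilon|/\kappa^4$.

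Our value of $\varepsilon$ is at most $\exp(-\delta^{-193}/8)$, so $\varepsilon/\kappa^4\le\varepsilon^{1/2}$. This proves (12), the first two bounds in (13), and $|\tilde a-a|=o(\kappa)$.

For the last bound, retain in each series only the terms $\varepsilon^je(\nu\cdot\theta)$ with $\sum_l\nu_l=j$. This operation is multiplicative and produces power series in $y_l=\varepsilon e(\theta_l)$. It leaves no term of degree at most $32\bar k$ in $\Psi$. Hence, up to that degree, the series $\mathcal C$ obtained from $\mathrm{Ad}_{e^X}$ satisfies
$$\mathcal C(y)S(u(y))=A\,\mathcal C(y/z),\qquad z_l=\chi(-\xi_l).$$
This is (5). The recursion (6) has a unique solution by Lemma 7(1). Thus the expansion of $\Phi_{1_J}$ begins with $\varepsilon^{|J|}R_J$. By Cauchy's estimates the rest is at most $C(\varepsilon/\kappa^4)^{|J|+1}\lesssim\varepsilon^{|J|+1}$.

Finally, suppose that $\sigma\ne\mathrm{id}$. Then $\sigma A=A\sigma$ and $\gamma(\varsigma u)=\sigma\gamma(u)$. Let $\vartheta_j=(1-\varsigma_{i_j})/4$, so that $u^\circ(\theta+\vartheta)=\varsigma u^\circ(\theta)$. The function $\sigma X(\cdot+\vartheta)$ is another fixed point in the ball, so it equals $X$. Therefore $\sigma D=D$, and $\tilde A$ commutes with $\sigma$. ∎

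### (S-v): Exact steering

**Lemma 9.** *There is a closed ball $\mathcal B\subset\mathfrak g$ such that every continuous map $\mathcal B\to G$ that is uniformly close enough to $\exp$ is onto.*

*Proof.* Let $g\in G$. Its logarithms are conjugate to points in finitely many translates of a lattice in a Cartan subalgebra, so their norms form a nonempty discrete set. Choose a ball about $0$ that contains a logarithm of $g$ and has none on its boundary.

The Jacobian of $\exp$ at $x$ is $\prod_{\alpha>0}\bigl(\frac{\sin(\alpha(x)/2)}{\alpha(x)/2}\bigr)^2$, where the product runs over the positive real roots. It is nonnegative, and it is positive on a dense set. So there are regular values arbitrarily near $g$ with a preimage in the ball, and the degree of $\exp$ at $g$ on this ball is positive. The degree is unchanged by small perturbations of the map and of $g$. Compactness of $G$ finishes the proof. ∎

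*An ideal input.* Let $x\in\mathcal B$. Choose $x_0\in\mathfrak g$ with $|x_0|\le C$ and $e^{x_0}\tilde a^Mw=I_n$. With $M_1=\lfloor M/2\rfloor$, define
$$Y_t=\begin{cases}\tilde A^{-t}x/(PM_1),&0\le t<M_1,\\ \tilde A^{-t}x_0/(M-M_1),&M_1\le t<M,\end{cases}\qquad Y_{t+M}=\sigma Y_t .$$
Then $h:=\prod_{t<M}(e^{Y_t}\tilde a)=e^{x/P}w^{-1}$.

Since $\sigma$ commutes with $\tilde A$, we have $w\tilde aw^{-1}=\zeta\tilde a$ with $\zeta$ central. The product over $jM\le t<(j+1)M$ is therefore $\zeta^{-jM}w^jhw^{-j}$. Up to a central factor independent of $x$, these $P$ products multiply to $(hw)^Pw^{-P}=e^xw^{-P}$. Thus
$$\prod_{t<N}\bigl(e^{Y_t}\tilde a\bigr)=e^xg_*,\qquad g_*\in G\text{ independent of }x.\tag{14}$$

*Its spectrum.* Consider the component of $Y_t$ in a joint eigenspace on which $\tilde A=\lambda$ and $\sigma=\pm1$. Choose $\omega_0$ with $\chi(M\omega_0)=\pm1$ and $|\chi(\omega_0)-\lambda^{-1}|\le2\pi/M$. This is possible because $P$ is even when the minus sign occurs.

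After multiplication by $\chi(-\omega_0t)$, the component is $M$-periodic, with size and total variation per period at most $C/M$. Its $j$-th Fourier coefficient is therefore at most $C/(M(1+|j|))$ for $|j|\le M/2$. Discard the terms with $|j|>\delta^{-6}$. By Parseval and Cauchy–Schwarz, the norms of the errors sum to at most $C\delta^3$ per period. There are $P\le\delta^{-2}$ periods, so
$$\sum_{t<N}\Bigl|Y_t-\operatorname{Re}\sum_{\omega\in\Omega}\hat Y_\omega\,\chi(\omega t)\Bigr|\le C\delta.\tag{15}$$
Here $\operatorname{Re}$ refers to the real form $\mathfrak g\subset\mathfrak g^{\mathbb C}$. The set $\Omega$ does not depend on $x$, and $|\Omega|\le C\delta^{-6}$. For each $\omega\in\Omega$:

- $\chi(M\omega)=\pm1$, and $\hat Y_\omega\in V_\pm^{\mathbb C}$ by Lemma 3(2);
- $\hat Y_\omega$ is affine in $x$, and $|\hat Y_\omega|\le C/M$;
- $\chi(-\omega)$ is within $o(\kappa)$ of $\operatorname{spec}A$.

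*The actual control.* By Lemma 7(2), write $\hat Y_\omega=\sum_{J\in\mathcal J_\omega}y_{\omega,J}R_J$ with $|y_{\omega,J}|\lesssim1/N$. Put $\theta_j(t)=\frac14+\xi_jt/N$ and
$$v'_t=\operatorname{Re}\sum_{\omega\in\Omega}\sum_{J\in\mathcal J_\omega}y_{\omega,J}\,\varepsilon^{-|J|}\,\chi(\omega t)\,e\Bigl(-\sum_{j\in J}\theta_j(t)\Bigr),$$
$$v_t=v_t'-v_0'\cos(2\pi\xi_0t/N),\qquad u_t=u^\circ(\theta(t))+v_t\mathbf e_1 .$$

The frequencies of $v$ are $\pm(\omega-\sum_{j\in J}\xi_j)$ and $\pm\xi_0$, all of which lie in $\mathcal W_1$. So $u$ obeys the frequency constraints, and $u_0=0$. Since $\varepsilon^{-|J|}\le N^{1/8}$, the moduli of the coefficients of $v$ have sum $\lesssim N^{-7/8}$. Hence
$$|u_t^{(i)}|\le2K\varepsilon+N^{-3/4}\le\exp(-\sqrt{\log N})\le\bar u.$$

Write $X_t=X(\theta(t))$. We have $s(u+v\mathbf e_1)=e^{vb(u)}s(u)+O(v^2)$, so (12) gives
$$e^{X_t}s(u_t)e^{-X_{t+1}}=\exp\bigl(v_t\Phi(\theta(t))\bigr)\,\tilde a+O(N^{-3/2}).\tag{16}$$

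Expand $v_t\Phi(\theta(t))$ in exponentials, using that $\Phi$ is $\mathfrak g$-valued. Pair the $(\omega,J)$ term of $v'$ with the mode $1_J$ of $\Phi$. By (13), these pairings sum to $\operatorname{Re}\sum_\omega\hat Y_\omega\chi(\omega t)$, with an error $\lesssim\varepsilon/N$. The modes with $|\nu|_1>32\bar k$ contribute $O(N^{-2})$. Together with (15), this gives
$$\sum_{t<N}\bigl|v_t\Phi(\theta(t))-Y_t-U_t\bigr|=o(1),\tag{17}$$
where $U_t$ is the real part of the sum of the remaining terms.

The norms of the coefficients of those terms have sum $\lesssim N^{-7/8}$. Their frequencies have the form $\omega+\nu\cdot\xi$ or $\nu\cdot\xi$, with $\omega\in\Omega$, $\nu\in\mathbb Z^{K+1}$ and $0<|\nu|_1\le33\bar k$.

*Removing the nonresonant terms.* Put $Y_t'=\tilde A^tY_t$, $U_t'=\tilde A^tU_t$ and $\Xi_t=\sum_{t'<t}U'_{t'}$. On the $\lambda$-eigenspace of $\tilde A$, each of the terms above becomes a geometric progression, with ratio $\lambda\chi(\omega)\chi(\nu\cdot\xi)$ or $\lambda\chi(\nu\cdot\xi)$.

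Both $\lambda\chi(\omega)$ and $\lambda$ are within $o(\kappa)$ of $\Sigma$. By Lemma 7(1), every ratio is at distance at least $\kappa/2$ from $1$. Thus $|\Xi_t|\lesssim N^{-7/8}$. In particular $Y_t'$, $U_t'$ and $\Xi_t$ all have norm at most $N^{-3/4}$, and
$$e^{Y_t'+U_t'}=e^{-\Xi_t}e^{Y_t'}e^{\Xi_{t+1}}+O(N^{-3/2}).\tag{18}$$

All factors are unitary, so errors in a product add. Multiply (16) over $t$ and use $X_N=X_0$. Then apply (17), telescope (18), and use (14). Uniformly in $x\in\mathcal B$,
$$e^{X_0}E_N(u)e^{-X_0}=\Bigl(\prod_{t<N}e^{Y_t'+U_t'}\Bigr)\tilde a^N+o(1)=\prod_{t<N}\bigl(e^{Y_t}\tilde a\bigr)+o(1)=e^xg_*+o(1).$$
The control depends continuously on $x$, while $X_0$ and $g_*$ do not depend on $x$. By Lemma 9, the map $x\mapsto E_N(u)$ is onto $G$. All estimates are uniform in the sets $\mathcal W_i$, so (i) is proved.

### (S-vi): The obstructions

*Proof of* (ii). Some $\varsigma_i$ equals $-1$ and $\mathcal W_i$ is nonempty, so $P=N/M$ is even. Every allowed control satisfies $u_{t+M}=\varsigma u_t$. With $H=\mathrm{Ad}_{E_M(u)}$, this gives
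$$\mathrm{Ad}_{E_N(u)}=\prod_{j<P}\sigma^jH\sigma^{-j}=(H\sigma)^P.$$
So $\mathrm{Ad}_{E_N(u)}$ commutes with the outer automorphism $H\sigma$.

On the other hand, almost every $g\in G$ generates a dense subgroup of a maximal torus. An automorphism commuting with such an $\mathrm{Ad}_g$ fixes a Cartan subalgebra pointwise, and is therefore inner. Hence almost no $g$ is reachable.

*Proof of* (iii). We adapt Neishtadt's iterated averaging [20]. Let $\mathsf T\ni a$ be the maximal torus with Lie algebra $\mathfrak t=\ker(A-\mathrm{id})$. In this proof, constants do not depend on $\bar u$.

An allowed control is the restriction to the integers of a real trigonometric polynomial $u(t)$ of exponential type at most $\mu=2\pi c/\log N\le1$. Bernstein's inequality gives $\sup_{\mathbb R}|u^{(i)}|\le\bar u+\frac\mu2\sup_{\mathbb R}|u^{(i)}|$. So $|u^{(i)}|\le2\bar u$ on $\mathbb R$, and $|u^{(i)}|\le6\bar u$ on the strip $|\operatorname{Im}t|\le1/\mu$.

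On this strip write $s(u(t))=e^{D(t)+D^\perp(t)}a$, with $D\in\mathfrak t^{\mathbb C}$ and $D^\perp\in(\mathfrak t^\perp)^{\mathbb C}$. Both have supremum norm at most $C\bar u$. Put $X=(A-\mathrm{id})^{-1}D^\perp$. Then
$$e^{X(t)}\,e^{D(t)+D^\perp(t)}a\,e^{-X(t+1)}=e^{D(t)+\varrho(t)}a,$$
$$\varrho(t)=A\bigl(X(t)-X(t+1)\bigr)+O\bigl(\bar u\sup|D^\perp|\bigr).$$

Narrow the strip by a constant $L_0$. Cauchy's estimate gives
$$\sup|\varrho|\le C(L_0^{-1}+\bar u)\sup|D^\perp|\le\tfrac12\sup|D^\perp|,$$
provided $L_0$ is large and $\bar u$ is small. Split $D+\varrho$ into its two orthogonal components and repeat. The corrections decrease geometrically, so the bound $C\bar u$ persists.

For small $c$, the strip is wide enough for $\lceil\log_2N\rceil$ steps. After them, each factor is within $C\bar u/N$ of $\mathsf T$ for real $t$. The accumulated conjugation is $G$-valued on $\mathbb R$ and within $C\bar u$ of the identity. Hence $\operatorname{dist}(E_N(u),\mathsf T)\le C\bar u$. Since $\mathsf T\ne G$, we get $\mathcal R\neq G$ for small $\bar u$. This completes the proof of Theorem 1. ∎

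## V. Examples

*Satellite attitude manoeuvres.* Consider a spacecraft with zero total angular momentum, inertia matrix $\mathcal I$, and $m\ge2$ momentum wheels whose unit axes $n_i$ are not all parallel. Let $x_t^{(i)}$ be the wheel momenta and $\tau_t^{(i)}$ the motor torques. The Lie–Euler discretization with step $h>0$ is
$$q_{t+1}=q_t\exp\Bigl(-h\Bigl[\mathcal I^{-1}\sum_ix_t^{(i)}n_i\Bigr]_\times\Bigr),\qquad x_{t+1}=x_t+h\tau_t,\tag{19}$$
where $q_t\in\mathrm{SO}(3)$ and $[\cdot]_\times$ is the cross-product matrix. This system belongs to the class studied in [1].

**Corollary 10.** *Fix positive bounds on the torques and wheel momenta in* (19). *For all large $N$, and all symmetric sets $\mathcal W_i$ with $|\mathcal W_i|\ge N/(\log N)^{1/200}$, every rest-to-rest reorientation can be performed exactly within these bounds, with $\operatorname{supp}\widehat{\tau^{(i)}}\subset\mathcal W_i$. An energy-optimal such manoeuvre exists.*

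*Proof.* Regard $x_t$ as the control in the first equation of (19). Two independent elements generate $\mathfrak{so}(3)$, so (b) holds by the Chow–Rashevskii theorem. There are no outer automorphisms, so Theorem 1(i) provides $x_0=0,x_1,\dots,x_{N-1}$, each component of size at most $\exp(-\sqrt{\log N})$, that reach the target attitude.

Put $x_N=0$ and $\tau_t=(x_{t+1}-x_t)/h$. This cyclic difference multiplies the DFT by $(\chi(\xi)-1)/h$, so the frequency constraints hold. The magnitude bounds hold for large $N$. A minimizer exists by compactness. ∎

The externally torqued model used in the experiments of [1] has a gyroscopic term, and is not covered by this corollary.

*A system that detects the parity of the horizon.* Let $G=\mathrm{SU}(n)$ with $n\ge3$, and let
$$s(u)=\exp\Bigl(\mathrm i\sum_ju^{(j)}H_j\Bigr).$$
Here the $H_j$ are nonzero real symmetric traceless matrices such that the $\mathrm iH_j$ generate $\mathfrak{su}(n)$. Since $\overline{s(u)}=s(-u)$, complex conjugation gives an outer symmetry.

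For every even $N$, the $N/2$ odd frequencies therefore reach only a set of measure zero, however large $\bar u$ is. For every large odd $N$, any symmetric sets of at least $N/(\log N)^{1/200}$ frequencies per channel reach all of $\mathrm{SU}(n)$.
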